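\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newenvironment{pf}{\noindent\textit{\textbf{Proof}}: }{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\LARGE A short proof of the Le Cam spacings theorem\\[0.2cm] in dimension two}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\noindent MSC 2020: 60F05, 62G30.

\section*{Abstract}

Cucala (2005) proved that additive functions of uniform spacings in $[0,1]^2$
are asymptotically normal. We give a short, self-contained proof. For power
functions the statistic factorizes, and the result is the delta method. An
elementary $L^2$ bound, obtained by cutting each family of spacings in half,
extends it to all square-integrable functions. The continuity and domination
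assumptions of the original theorem are not needed.

\section{Introduction}

Many tests of uniformity on $[0,1]$ add up a function of the gaps between
consecutive observations (Pyke, 1965), and are calibrated by the central limit
theorem of Le Cam (1958). For a point pattern in $[0,1]^2$, the gaps may be
replaced by the areas of the rectangles cut out by the horizontal and vertical
lines through the points. Cucala (2005) introduced these two-dimensional
spacings and obtained the corresponding limit theorem. Cucala \& Thomas-Agnan
(2006) based tests of complete spatial randomness on it.

Several proofs are available on the line. Le Cam's method, followed by Holst
(1979) and Mirakhmedov (2024), treats the spacings as exponential variables
conditioned on their sum. It splits the statistic into a long and a short
part, and passes to the limit in an inversion formula for conditional
characteristic functions. Janson (2007) gives a quick argument for monotone
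functions, which rests on a general conditional limit theorem. Beirlant,
Janssen \& Veraverbeke (1991) compare the statistic directly with a sum of
independent variables. Double sums over a single family of spacings are
studied by Tung \& Jammalamadaka (2012).

In the square, the only proof we know of is the original one, which follows
Beirlant, Janssen \& Veraverbeke. It expands the second moment of a remainder
into multiple integrals. Some of the resulting terms are of order $n$, and
they must be evaluated up to $o(1)$ before they are seen to cancel.

The proof below avoids this computation. The remainder is linear in the
function $g$ being summed, so it is enough to bound it by a constant times the
$L^2$ norm of $g$, and to show that it tends to zero for a family of functions
with dense span. The bound requires no cancellation, and for the family
$g(u)=u^z$, with $z$ purely imaginary, the statistic is a smooth function of
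four sample means. The only probabilistic limit theorem used is the classical
central limit theorem. In particular, we use neither Le Cam's one-dimensional
theorem nor the limit theory of U-statistics.

The tools are all known; what is offered here is their combination. The
comparison of part of a uniform point of the simplex with independent
exponential variables, through the ratio of densities, comes from Diaconis \&
Freedman (1987). Splitting the sum goes back to Le Cam, and working with two
halves is a familiar device for random walk bridges. Our leading term is the
projection, in the sense of Hoeffding (1948), of the U-statistic used by
Cucala. Expanding in the sample means is the idea of Proschan \& Pyke (1964),
which Cucala uses as a heuristic. Extension from a dense class is standard
(compare Billingsley, 1968, Theorem 4.2).

\section{Spacings in the unit square}

\subsection{Definition}

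Take $n-1$ points in $[0,1]^2$, with $n\geq 2$. Their abscissas divide $[0,1]$
into $n$ intervals, of successive lengths $D^x_1,\dots,D^x_n$. Their ordinates
give $D^y_1,\dots,D^y_n$ in the same way. The two-dimensional spacings are the
$n^2$ areas
$$ A_{ij}=D^x_i D^y_j, \qquad 1\leq i,j\leq n. $$

\subsection{Distribution under uniformity}

Throughout, the points are independent and uniform on $[0,1]^2$. The vectors
$(D^x_i)$ and $(D^y_j)$ are then two independent copies of the vector
$(D_1,\dots,D_n)$ of uniform spacings on $[0,1]$. We use two classical facts
about this vector (Moran, 1947; Pyke, 1965).

\begin{itemize}
\item[(a)] It is exchangeable, and $(nD_1,\dots,nD_{n-1})$ has the constant
density $n!/n^n$ on the simplex
$\{x\in(0,\infty)^{n-1} : x_1+\dots+x_{n-1}<n\}$.
\item[(b)] $(nD_1,\dots,nD_n)$ is distributed as
$(X_1/\bar X,\dots,X_n/\bar X)$, where $X_1,\dots,X_n$ are independent
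exponential variables with mean $1$ and $\bar X$ is their average.
\end{itemize}

\section{Asymptotic normality of additive functions}

\subsection{Main result}

Let $X_1,X_2,\dots,Y_1,Y_2,\dots$ be independent exponential variables with
mean $1$, and let $\bar X$ and $\bar Y$ be the averages of the first $n$ terms
of each sequence. By (b), the statistic $\sum_{i,j}g(n^2A_{ij})$ has the law of
$$ G_n(g)=\sum_{i=1}^n\sum_{j=1}^n
g\Big(\frac{X_i}{\bar X}\,\frac{Y_j}{\bar Y}\Big). $$
It is convenient to allow complex values. Let $H$ be the $L^2$ space of
measurable functions $g:(0,\infty)\to\mathbb{C}$ such that
$$ \|g\|^2=\E|g(X_1Y_1)|^2<\infty. $$
For $g\in H$ put
\begin{align*}
\mu&=\E\, g(X_1Y_1), & c&=\E\big[g(X_1Y_1)(X_1-1)\big],\\
f(x)&=\E\, g(xY_1), & h(x)&=f(x)-\mu-c(x-1),
\end{align*}
where $f(x)$ exists for almost every $x$ by Fubini's theorem. The variables
$1$ and $X_1-1$ are orthonormal, and $\mu$ and $c$ are the coefficients of
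$f(X_1)$ along them. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:h}
\E\, h(X_1)=0,\qquad
\E|h(X_1)|^2=\E|f(X_1)|^2-|\mu|^2-|c|^2\leq\|g\|^2 .
\end{equation}

Define the remainder $R_n(g)$ by the decomposition
\begin{equation}\label{eq:dec}
\frac{G_n(g)-n^2\mu}{n^{3/2}}=L_n(g)+R_n(g),\qquad
L_n(g)=\frac{1}{\sqrt n}\sum_{i=1}^n\big\{h(X_i)+h(Y_i)\big\}.
\end{equation}
Every term in (\ref{eq:dec}) is linear in $g$.

When $g$ is real, let $\eta=\Cov\big(g(X_1Y_1),g(X_1Y_2)\big)$. Conditioning
on $X_1$ shows that $\eta=\E f(X_1)^2-\mu^2$. By (\ref{eq:h}), $h(X_1)$ is
then centred with variance $\eta-c^2$, and the central limit theorem gives
$$ L_n(g)\xrightarrow[n\to\infty]{d}\mathcal N\big(0,2(\eta-c^2)\big), $$
where $\mathcal N(0,0)$ means the point mass at $0$. Section \ref{sec:rem}
shows that
\begin{equation}\label{eq:goal}
R_n(g)\xrightarrow[n\to\infty]{P}0\qquad\text{for every } g\in H.
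\end{equation}
By Slutsky's lemma, this proves the theorem.

\begin{theo}\label{th}
Let $g:(0,\infty)\to\mathbb{R}$ be measurable, with
$\E\, g^2(X_1Y_1)<\infty$. Then
$$ \frac{G_n(g)-n^2\mu}{n^{3/2}}\xrightarrow[n\to\infty]{d}
\mathcal N(0,\sigma^2),\qquad \sigma^2=2(\eta-c^2), $$
and the same holds with $\sum_{i,j}g(n^2A_{ij})$ in place of $G_n(g)$.
\end{theo}

Theorem 1 of Cucala (2005) is this statement with three further assumptions:
the continuity of $g$, a domination condition on $g(tx)$, and another on
$g(tx)/g(t)$.

\subsection{Behaviour of the remainder}\label{sec:rem}

\subsubsection{Preliminary bounds}

Call $\{1,\dots,\lfloor n/2\rfloor\}$ and $\{\lfloor n/2\rfloor+1,\dots,n\}$
the two \emph{halves}. For the purpose of upper bounds, the spacings in one
half may be treated as independent.

\begin{lem}\label{lem:half}
There is an $n_0$ such that, for $n\geq n_0$ and either half $I$, the density
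of $(X_i/\bar X)_{i\in I}$ is at most twice the density of $(X_i)_{i\in I}$.
\end{lem}

\begin{pf}
Let $n\geq4$, $m=|I|$ and $k=n-1-m$. For $x\in(0,\infty)^m$ write
$s=x_1+\dots+x_m$, so that $(X_i)_{i\in I}$ has density $e^{-s}$ at $x$. By (a)
and (b), after integrating out $k$ coordinates, the density of
$(X_i/\bar X)_{i\in I}$ at $x$ is $0$ if $s\geq n$, and otherwise is
$$ \frac{n!}{n^n}\,\frac{(n-s)^k}{k!}
\;\leq\;\frac{n!}{n^ne^{-n}}\cdot\frac{k^ke^{-k}}{k!}\cdot e^{-s}. $$
Here we used $v^ke^{-v}\leq k^ke^{-k}$ with $v=n-s$. By Stirling's formula,
the coefficient of $e^{-s}$ is equivalent to $\sqrt{n/k}$, which tends to
$\sqrt2<2$.
\end{pf}

\begin{lem}\label{lem:bound}
For all $n\geq n_0$ and all $g\in H$, \ $\E|R_n(g)|\leq6\|g\|$.
\end{lem}

\begin{pf}
Write $G_n(g)-n^2\mu$ as the sum of the four blocks
$$ B_{IJ}=\sum_{i\in I}\sum_{j\in J}
\Big\{g\Big(\frac{X_i}{\bar X}\,\frac{Y_j}{\bar Y}\Big)-\mu\Big\}, $$
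where $I$ and $J$ each run over the two halves. The two samples are
independent, so Lemma \ref{lem:half} applied to each of them gives
$$ \E|B_{IJ}|^2\leq
4\,\E\Big|\sum_{i\in I}\sum_{j\in J}\big\{g(X_iY_j)-\mu\big\}\Big|^2 . $$
The sum on the right has $|I||J|$ centred terms, each with second moment at
most $\|g\|^2$. Two terms are independent unless they have the same $i$ or the
same $j$. Each term is therefore correlated with at most $|I|+|J|-1\leq n$
terms, itself included, and so $\E|B_{IJ}|^2\leq4n|I||J|\,\|g\|^2$. Since
$\sum_{I,J}|I||J|=n^2$,
$$ \E\big|G_n(g)-n^2\mu\big|^2\leq4\sum_{I,J}\E|B_{IJ}|^2\leq16\,n^3\|g\|^2 . $$
Also $\E|L_n(g)|^2\leq2\|g\|^2$ by (\ref{eq:h}). From (\ref{eq:dec}) and the
Cauchy--Schwarz inequality, $\E|R_n(g)|\leq(4+\sqrt2)\|g\|$.
\end{pf}

\subsubsection{Behaviour for power functions}

By a \emph{power function} we mean $u\mapsto u^z=e^{z\log u}$ with $z$ purely
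imaginary. Such a function has modulus $1$, so it belongs to $H$.

\begin{lem}\label{lem:power}
If $g$ is a power function, then $R_n(g)\to0$ in probability.
\end{lem}

\begin{pf}
Let $g(u)=u^z$ and $\alpha=\E X_1^z=\Gamma(1+z)$, so that
$\E X_1^{z+1}=(1+z)\alpha$. Then $f(x)=\alpha x^z$, $\mu=\alpha^2$ and
$c=z\alpha^2$, whence
$$ h(x)=\alpha(x^z-\alpha)-z\alpha^2(x-1). $$
With $M_x=\frac1n\sum_{i=1}^nX_i^z$ and $M_y=\frac1n\sum_{j=1}^nY_j^z$, the
statistic factorizes:
$$ n^{-2}G_n(g)=M_x\,M_y\,\bar X^{-z}\,\bar Y^{-z}. $$
By Chebyshev's inequality, the vector of sample means
$(M_x,M_y,\bar X,\bar Y)$ lies within $O_P(n^{-1/2})$ of its expectation
$(\alpha,\alpha,1,1)$. The product above is smooth near that point, and
Taylor's formula gives
\begin{align*}
n^{-2}G_n(g)&=\alpha^2+\alpha(M_x-\alpha)+\alpha(M_y-\alpha)\\
&\qquad-z\alpha^2(\bar X-1)-z\alpha^2(\bar Y-1)+O_P(n^{-1})\\
&=\mu+n^{-1/2}L_n(g)+O_P(n^{-1}).
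\end{align*}
That is, $R_n(g)=O_P(n^{-1/2})$.
\end{pf}

\subsubsection{Behaviour for square-integrable functions}

The power functions span a dense subspace of $H$. Indeed, let $q\in H$ be
orthogonal to all of them, and put $Z=X_1Y_1$. The finite complex measure
$B\mapsto\E\big[q(Z)\mathbf 1_B(\log Z)\big]$ on $\mathbb{R}$ then has zero
Fourier transform. It is therefore the zero measure, and $q(Z)=0$ almost
surely.

Now let $g\in H$ and $\varepsilon>0$, and let $p$ be any finite linear
combination of power functions. By linearity, $R_n(g)=R_n(p)+R_n(g-p)$, and
$R_n(p)\to0$ in probability by Lemma \ref{lem:power}. Markov's inequality and
Lemma \ref{lem:bound} give
$$ \limsup_{n\to\infty}\Prob\big(|R_n(g)|>2\varepsilon\big)
\leq\limsup_{n\to\infty}\Prob\big(|R_n(g-p)|>\varepsilon\big)
\leq\frac{6\,\|g-p\|}{\varepsilon}. $$
The right-hand side can be made arbitrarily small by the choice of $p$. This
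proves (\ref{eq:goal}), and with it Theorem \ref{th}. \hfill$\blacksquare$

\section*{References}

\begin{description}

\item {\sc Beirlant,} J., {\sc Janssen,} P. and {\sc Veraverbeke,} N. (1991).
On the asymptotic normality of functions of uniform spacings.
{\it The Canadian Journal of Statistics}, \textbf{19}, 93--101.

\item {\sc Billingsley,} P. (1968).
{\it Convergence of Probability Measures}. Wiley, New York.

\item {\sc Cucala,} L. (2005).
Le Cam spacings theorem in dimension two. arXiv:math/0507367.

\item {\sc Cucala,} L. and {\sc Thomas-Agnan,} C. (2006).
Spacings-based tests for spatial randomness and coordinate-invariant
procedures. {\it Annales de l'I.S.U.P.}, \textbf{50}, 31--45.

\item {\sc Diaconis,} P. and {\sc Freedman,} D. (1987).
A dozen de Finetti-style results in search of a theory.
{\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
\textbf{23}, 397--423.

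\item {\sc Hoeffding,} W. (1948).
A class of statistics with asymptotically normal distribution.
{\it Annals of Mathematical Statistics}, \textbf{19}, 293--325.

\item {\sc Holst,} L. (1979).
Asymptotic normality of sum-functions of spacings.
{\it Annals of Probability}, \textbf{7}, 1066--1072.

\item {\sc Janson,} S. (2007).
Monotonicity, asymptotic normality and vertex degrees in random graphs.
{\it Bernoulli}, \textbf{13}, 952--965.

\item {\sc Le Cam,} L. (1958).
Un th\'eor\`eme sur la division d'un intervalle par des points pris au hasard.
{\it Publications de l'Institut de Statistique de l'Universit\'e de Paris},
\textbf{7}, 7--16.

\item {\sc Mirakhmedov,} S.M. (2024).
The central limit theorem for sum-functions of $m$-tuples of spacings.
arXiv:2404.09581.

\item {\sc Moran,} P.A.P. (1947).
The random division of an interval.
{\it Supplement to the Journal of the Royal Statistical Society},
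\textbf{9}, 92--98.

\item {\sc Proschan,} F. and {\sc Pyke,} R. (1964).
Asymptotic normality of certain test statistics of exponentiality.
{\it Biometrika}, \textbf{51}, 253--256.

\item {\sc Pyke,} R. (1965).
Spacings.
{\it Journal of the Royal Statistical Society Series B}, \textbf{27}, 395--449.

\item {\sc Tung,} D.D. and {\sc Jammalamadaka,} S.R. (2012).
U-statistics based on spacings.
{\it Journal of Statistical Planning and Inference}, \textbf{142}, 673--684.

\end{description}

\end{document}
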